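# The Cluster Description Problem with Overlap: Tight Bounds for Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $k$ given clusters must be explained by at most $\alpha$ tags from a dictionary of $N$ tags, and that two explanations may share at most $\beta$ tags. Davidson, Gourru and Ravi introduced this relaxation of disjoint description and solved it by enumerating about $N^{k\alpha}$ candidates. We determine how far pure dynamic programming, modeled by $(\min,+)$ circuits over descriptor costs, can improve on enumeration for the minimum-cost version. For every fixed $\beta$ and all $k\ge2$, $\alpha>\beta$ and $N\ge 2k\alpha$, the logarithm of the optimal circuit size is
$$\Theta\big(\alpha\log (N/\alpha)+k\alpha+k\min\{\alpha^{\beta+1},\ \alpha\log k,\ k\log k\}\big).$$
No complexity hypothesis is used. Thus, if $N$ is also polynomial in $k$, $\beta\ge1$ and $(\log k)^{1/\beta}\le\alpha\le k$, enumeration has the optimal exponent in this model up to a constant factor. Disjoint descriptors need only $2^{O(k\alpha)}$ operations. For $k^{\Omega(1)}\le\alpha\le k$ we prove the same separation for monotone Boolean circuits that only test feasibility.

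## 1 Introduction and Motivation

Communities found from the links of a social network are easier to interpret when each is labeled with a few hashtags that cover its members. Davidson, Gourru and Ravi [4] formalized this task and showed that it is **NP**-complete when the labels must be disjoint. They then proposed the $(\alpha,\beta)$-CONS-DESC problem, in which labels are short and may overlap slightly. Their Algorithm 1 lists the valid descriptors of each cluster and tries all combinations.

When descriptors are disjoint, most of this work can be avoided, because a dynamic program only has to remember which tags are taken. If two communities may share one hashtag, the natural program must remember which *pairs* of tags are taken. It is not clear that so much information is needed. The pairs come from only $k$ small cliques, and a program may process the clusters in a different order for each solution. We show that it is needed, up to the point where enumeration becomes cheaper.

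Section 3 defines the model. Sections 4 and 5 give the upper and lower bounds, and Section 6 treats feasibility testing. Our contributions are the following, for fixed $\beta$ and $N\ge2k\alpha$.

(1) We find the optimal exponent of pure dynamic programming for every number of clusters and every descriptor length $\alpha>\beta$ (Theorem 3.1).

(2) For short descriptors we show that the term $k\alpha^{\beta+1}$ is unavoidable (Theorem 5.2). Each additional permitted common tag therefore multiplies this term by $\Theta(\alpha)$. This is the main technical result.

(3) For $\beta\ge1$ and $k^{\Omega(1)}\le\alpha\le k$, we show that monotone circuits deciding $(\alpha,\beta)$-CONS-DESC from the lists of valid descriptors need size $k^{\Omega(k\alpha)}$ (Theorem 6.1).

## 2 Related Work

The $(\alpha,\beta)$-CONS-DESC problem is **NP**-complete for $\alpha=4$, $\beta=1$ and unbounded $k$ [4]. Sambaturu et al. [17] give approximation algorithms for partial coverage, including a variant with a budget on total overlap. The closest algorithmic work concerns set packing with bounded pairwise overlap. It provides kernels [5] and, in our notation, running time $(k\alpha)^{O(k\alpha)}N^{O(\alpha)}$ [11]. None of these results determines the exponent. Lower bounds on exponents are usually based on the Exponential Time Hypothesis, but refutations of it have recently been reported (see [13]), and we do not use it.

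Unconditional bounds for $(\min,+)$ circuits go back to Jerrum and Snir [7]; see [8] for a survey and [9, 10] for bounds in terms of width parameters. Their argument for the permanent gives $2^{\Omega(k\alpha)}$ here (Theorem 5.1). Apart from counting inputs, this is the best bound we can extract from earlier work, and it does not distinguish overlapping from disjoint descriptors.

We borrow several tools: color coding [2, 14], equalizing coin flips from the semi-random method [12], the induced matchings of Alon, Moitra and Sudakov [1], and Razborov's approximation method [15] with robust sunflowers [3, 16].

## 3 The Cluster Description Problem with Overlap

We have clusters $C_1,\dots,C_k$ of items, and each item carries a subset of a dictionary $T$ of $N$ tags. A **descriptor** is a set of at most $\alpha$ tags. It is **valid** for $C_j$ if it meets the tag set of every item of $C_j$. A tuple $(D_1,\dots,D_k)$ of descriptors is a **packing** if $|D_i\cap D_j|\le\beta$ whenever $i\ne j$. It is **full** if every $D_j$ has exactly $\alpha$ tags.

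The $(\alpha,\beta)$-CONS-DESC problem asks for a packing of valid descriptors. Its minimum-cost version takes costs $x_{j,D}\ge0$ and asks for
$$\mathrm{OPT}(x)=\min_{\text{packings}}\ \sum_j x_{j,D_j}.$$
Costs can express validity, composition constraints, length, or the number of uncovered items, as in the cover-or-forget setting of [4].

**A Note on the Model.** A **pure dynamic program** is a circuit with inputs $x_{j,D}$ and two-input $\min$ and $+$ gates. Its size is its number of nodes, including the inputs it uses. Enumeration is one such circuit. Let $L$ be the least size of a circuit computing OPT. Logarithms are binary, and implicit constants may depend on $\beta$.

The costs used in our proofs arise from actual clusters. An item with tag set $T\setminus D$ is missed exactly by the subsets of $D$. By repeating such items for $|D|\in\{\alpha-1,\alpha\}$, we can prescribe how many items each $\alpha$-set misses while making every smaller set miss arbitrarily many.

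**Theorem 3.1** *Fix $\beta\ge0$. For all $k\ge2$, $\alpha>\beta$ and $N\ge2k\alpha$,*
$$\log L=\Theta\big(\alpha\log (N/\alpha)+k\alpha+k\min\{\alpha^{\beta+1},\ \alpha\log k,\ k\log k\}\big).$$

**Proof:** See Sections 4 and 5. We assume these parameter ranges from now on.

### 3.1 Exchanging Parts of Packings

The following is a version of the standard decomposition argument [7] that isolates a *small* set of clusters.

**Lemma 3.2** *Let $g,a\ge1$ be integers. Let $\mathcal P$ be a family of full packings, in each of which at least $2ga$ clusters are marked. Then $\mathcal P$ splits into at most $gL^g$ classes, each with a set $J$ of at most $k/g$ clusters, such that:*

*(a) $J$ contains at least $a$ marked clusters of every member of the class;*

*(b) for members $P,P'$, the tuple equal to $P'$ on $J$ and to $P$ elsewhere is a packing.*

**Proof:** A *parse tree* is obtained by starting at the output and following one input of each $\min$ gate and both inputs of each $+$ gate. The circuit returns the least leaf sum of a parse tree.

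If all leaves of a parse tree are variables of $\alpha$-sets, they include the variables of a packing. To see this, give the leaves cost 0 and all other variables positive cost. Call this fact $(*)$.

Give the variables of $P\in\mathcal P$ cost 1 and all others cost greater than $k$. An optimal parse tree has $k$ leaves, all from $P$. By $(*)$ it has one leaf per cluster. Fix such a tree for each $P$. If a circuit node occurs in two of these trees, we can graft either subtree in place of the other. By $(*)$, the same clusters lie below it in both trees.

Now repeat the following $g$ times in the tree of $P$. Choose a lowest node with at least $a$ untaken marked leaves below it, and take all untaken leaves below it as a *piece*. A piece has at most $2a$ marked leaves, so all $g$ rounds are possible.

Some piece $J$ has at most $k/g$ leaves. It consists of the leaves below a node $v_0$ but not below certain incomparable descendants $v_1,\dots,v_i$, with $i<g$. Classify $P$ by the corresponding list of circuit nodes. There are at most $gL^g$ lists, the list determines $J$, and (a) holds.

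For (b), graft the subtree of $P'$ at $v_0$ into the tree of $P$. Then restore the subtrees of $P$ at $v_1,\dots,v_i$ and apply $(*)$. ∎

Hence, if a random packing lies in $\mathcal P$ with probability at least $1/5$, and every class has probability at most $2^{-K}$, then
$$gL^g\ge 2^K/5. \tag{1}$$

## 4 Three Algorithms for the Upper Bound

We use two standard facts. For a finite set $U$, there are $2^{O(n)}\log|U|$ maps $U\to[n]$ such that every subset of size at most $n$ is mapped injectively by one of them [14]. Also, the cheapest choice of pairwise disjoint subsets of $[n]$, one per cluster, is computed by the usual *subset recurrence* with $O(k3^n)$ nodes.

**Shrinking the Dictionary.** Take $n=k\alpha$ and such a family of maps $\phi:T\to[n]$. For each $\phi$ and each cluster, give a set $D'\subseteq[n]$ the least cost of a descriptor that $\phi$ maps bijectively onto $D'$. Omit $D'$ if there is none.

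A packing of images lifts to a packing of descriptors, because shared tags have distinct shared images. Conversely, every packing is preserved by some $\phi$. This step uses $2^{O(k\alpha+\alpha\log(N/\alpha))}$ nodes. It remains to solve each instance on $n$ tags by the cheapest of three methods.

**Enumeration.** There are at most $(ek)^{k\alpha}$ tuples, which gives size $2^{O(k\alpha\log k)}$.

**Remembering Subsets.** A tuple is a packing exactly when no $(\beta+1)$-set lies in two descriptors. Hash the $(\beta+1)$-sets to $k\binom{\alpha}{\beta+1}$ colors by a second family of maps. Replace each descriptor by the set of colors of its $(\beta+1)$-subsets, and run the subset recurrence. This gives size $2^{O(k\alpha^{\beta+1})}$.

**Guessing Overlaps.** For $\alpha\ge k$, try all values $Z_{ij}$ of the pairwise intersections. There are at most $(n+1)^{\beta k^2}=2^{O(k\alpha+k^2\log k)}$ guesses. Put $Z_j=\bigcup_i Z_{ij}$ and $Z=\bigcup_j Z_j$. Keep the guesses with $|Z_i\cap Z_j|\le\beta$ for all $i\ne j$. The subset recurrence then optimizes over descriptors with $D_j\cap Z=Z_j$ whose parts outside $Z$ are disjoint.

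Since $\alpha\log k<k\log k$ when $\alpha<k$, this proves the upper bound in Theorem 3.1. ∎

## 5 Matching Lower Bounds

**Theorem 5.1** *$\log L=\Omega(\alpha\log(N/\alpha)+k\alpha)$.*

**Proof:** The variable of every $\alpha$-set is used, so $L\ge(N/\alpha)^\alpha$. This suffices for bounded $k$.

For large $k$ we follow [7]. Give all clusters the same $\beta$ tags. Distribute each of $\alpha-\beta$ further groups of $k$ tags by an independent random bijection. Apply Lemma 3.2 with all clusters marked, $g=2$ and $a=\lfloor k/4\rfloor$. By (b), all members of a class give $J$ the same set of tags. A class therefore has probability at most $\binom k{|J|}^{-(\alpha-\beta)}\le2^{-a(\alpha-\beta)}$. Now use (1). ∎

**Theorem 5.2** *For fixed $\beta\ge1$ there is $\alpha_0$ such that, whenever $\alpha_0\le\alpha\le k^{1/(20(\beta+1)^2)}$,*
$$\log L=\Omega\big(k\min\{\alpha^{\beta+1},\ \alpha\log k\}\big).$$

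The proof, in Supplement A, builds a packing one random descriptor at a time. The early descriptors are chosen almost freely. However, the finished packing blocks nearly all well-spread replacements for them, so every class of Lemma 3.2 is improbable.

**Theorem 5.3** *For fixed $\beta\ge1$ and $\delta>0$, large $k$ and $\alpha\ge k^\delta$, we have $\log L=\Omega(k\min\{\alpha,k\}\log k)$, with a constant depending on $\beta$ and $\delta$.*

The proof, in Supplement B, makes one shared tag carry $\Omega(\log k)$ bits between two clusters.

If $\beta=0$, $\alpha<\alpha_0$ or $k$ is bounded, the last term in Theorem 3.1 is $O(k\alpha)$, so Theorem 5.1 suffices. Otherwise Theorem 5.2 or Theorem 5.3 supplies that term. This completes the proof of Theorem 3.1.

## 6 Additional Results and Conclusion

Algorithm 1 of [4] uses a cluster only through its list of valid descriptors. It computes a monotone Boolean function of the bits "$D$ is valid for $C_j$". Boolean circuits can be much smaller than $(\min,+)$ circuits, so this function needs a separate argument.

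**Theorem 6.1** *Fix $\beta\ge1$ and $\delta>0$. For large $k$, $k^\delta\le\alpha\le k$ and $N\ge2k\alpha$, every circuit of two-input AND and OR gates deciding $(\alpha,\beta)$-CONS-DESC from the validity bits has size $k^{\Omega(k\alpha)}$.*

**Proof:** See Supplement C.

For $N$ polynomial in $k$, this bound is $N^{\Omega(k\alpha)}$. With $\beta=0$, replacing $\min$ and $+$ by OR and AND in Section 4 gives size $2^{O(k\alpha)}$.

In both models, allowing one common tag can remove the advantage of dynamic programming over enumeration. Our bounds concern circuits that treat a descriptor as a unit, and they do not restrict arbitrary algorithms. We leave open the exponent for growing $\beta$, and whether Theorem 6.1 holds for polylogarithmic $\alpha$.

# Supplementary Material

## A A Lower Bound for Short Descriptors

We prove Theorem 5.2. The constant $\alpha_0$ is chosen last, and $o(1)$ terms vanish as $\alpha_0$ grows.

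**Parameters.** Put $r=\beta+1$, $B=\binom\alpha r$ and $g=10^4$. Let $m$ be the least positive integer with
$$\rho:=k/m^r\le100^{-r}\min\{1,\alpha^{1-r}\ln k\}.$$
Then $k^{1/r}\le m\le k$ and $\alpha^r\le m^{1/20}$. Put $\lambda=B/m^r$ and
$$b=\lambda k=\rho B=\Theta(\min\{\alpha^r,\alpha\log k\}).$$
Note that $b=\Omega(\alpha)$ is large. Our goal is $\log L=\Omega(kb)$.

Let $\kappa=2m^{-r}$ and $\pi_t=(1-\kappa)^t\ge e^{-3\rho t/k}$. For $t\le k$,
$$\pi_t^{-\binom{2r}r}\le2,\qquad \pi_t^{-\alpha^{r-1}}\le e^{3\rho\alpha^{r-1}}\le\sqrt m. \tag{2}$$

Take $\alpha$ disjoint groups of $m$ tags. A **word** is a set containing one tag from each group. A **pattern** is a subset of a word, and a **cell** is a pattern of size $r$. Two words **conflict** if they share a cell. Each cluster also has a **blank** descriptor of $\alpha$ private tags. This uses at most $2k\alpha$ tags.

### A.1 The Random Packing

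We choose the descriptors in $k$ steps. Initially all cells are alive. A pattern is alive if all its cells are. After $t$ steps, give every alive word weight $m^{-\alpha}\pi_t^{-B}$.

For a pattern $x$ of size $s$, let $W(x)$ be the total weight of alive words containing $x$, and put
$$Y_x=W(x)\,m^s\pi_t^{\binom sr}.$$
Let $\tau_s=2$ for $s\le2r$ and $\tau_s=2\alpha^s$ otherwise. An alive word is **good** if $Y_x\le\tau_{|x|}$ for all its patterns $x$, including the empty one. Step $t+1$ has two parts.

(a) Pick at most one word $u$, choosing each good word with probability half its weight. These probabilities sum to at most 1, since the existence of a good word implies $W(\emptyset)\le2$. Cluster $t+1$ receives $u$, or its blank if no word is picked.

Given any history, goodness yields $\Pr[x\subseteq u]\le\frac12\tau_sm^{-s}\pi_t^{-\binom sr}$. Since $\binom{s+1}r-\binom sr\le\alpha^{r-1}$, inequality (2) gives
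$$\Pr[x\subseteq u]\le2m^{-s}\quad(s\le2r),\qquad \Pr[x\subseteq u]\le2\alpha^sm^{-r-(s-r)/2}\quad(s\ge r). \tag{3}$$

(b) Kill the cells of $u$. For each alive cell $c$, let $p_c\le\kappa$ be its probability of lying in $u$. Also kill $c$ by an independent coin of probability $\kappa_c\le\kappa$, where $(1-p_c)(1-\kappa_c)=1-\kappa$.

A picked word is alive, so it conflicts with no earlier word. The result $P$ is therefore a full packing.

**Claim 1:** Any fixed set of $f\le2B$ cells survives $t$ steps with probability $(1+O(B^2/m))\pi_t^f$.

**Proof of Claim 1:** Suppose the cells are alive at the start of a step. They survive it with probability
$$(1-\kappa)^f\,\frac{\Pr[u\text{ contains none of them}]}{\prod_c(1-p_c)}.$$
By (3), two distinct cells both lie in $u$ with probability at most $2m^{-r-1}$. By the Bonferroni inequalities, the numerator and denominator both equal $1-\sum_c p_c+O(B^2m^{-r-1})$, and both exceed $1/2$. Multiply over the $t\le m^r$ steps. ∎

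At any given time, let $\mathbf 1_x$ indicate that $x$ is alive. Let $\Lambda$ be the total weight of alive words that are not good, and let $\Gamma=m^{-r}\sum_{\text{cells }c}|Y_c-\mathbf 1_c|$.

**Claim 2:** At every time $t\le k$, $\mathbb E\,W(\emptyset)=1+o(1)$ and $\mathbb E[\Gamma+B\Lambda]=o(1)$.

**Proof of Claim 2:** Let $|x|=s$ and $\mu=\pi_t^{\binom sr}$. By Claim 1, both $\mathbb E\,Y_x$ and $\mathbb E\,\mathbf 1_x$ equal $(1+O(B^2/m))\mu$. Taking $x=\emptyset$ gives the first assertion.

Two independent uniform words containing $x$ share $Z\sim\mathrm{Bin}(\alpha-s,1/m)$ further tags. Together they have $2B-\binom{s+Z}r$ cells. By Claim 1 and (2),
$$\mathbb E\,Y_x^2\le(1+O(B^2/m))\,\mu\,\mathbb E\,m^{Z/2}\le(1+O(B^2/m))\,\mu\, e^{\alpha/\sqrt m}.$$
Since $Y_x\mathbf 1_x=Y_x$, we obtain $\mathbb E(Y_x-\mathbf 1_x)^2\le\zeta\mu$, where $\zeta=m^{-0.4}$. Hence $\mathbb E\,\Gamma\le B\sqrt\zeta=o(1)$.

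If $Y_x>\tau_s$, then $Y_x\le4(Y_x-\mathbf 1_x)^2/\tau_s$. Summing $W(x)$ over such patterns gives
$$\mathbb E\,\Lambda\le\sum_s\binom\alpha s\frac{4\zeta}{\tau_s}=O(\alpha^{2r}\zeta).$$
Finally, $B\alpha^{2r}\le m^{0.15}$. ∎

Call a step **clean** if $\Gamma+B\Lambda\le1/4$ at its start. By Claim 2 and Markov's inequality, at least $k/2$ steps are clean with probability $1-o(1)$. Call a word **spoiled** if at least $B/4$ of its cells are dead at the end.

**Claim 3:** A fixed word $w$ is spoiled with probability at most $2e^{-b/5}$.

**Proof of Claim 3:** If $u$ shares exactly $s\ge r$ tags with $w$, it kills $\binom sr$ cells of $w$. By (2), $e^{\rho\binom sr}\le2m^{(s-r)/6}$. So by (3), given any history, the number $X$ of cells of $w$ in $u$ satisfies
$$\mathbb E\,e^{\rho X}\le1+4\rho\lambda+\sum_{s>r}4\alpha^{2s}m^{-r-(s-r)/3}\le1+4\rho\lambda+m^{-r}.$$
The coins contribute a further factor of at most $(1+2\rho\kappa)^B\le e^{4\rho\lambda}$. The final number $X^*$ of dead cells of $w$ thus has $\mathbb E\,e^{\rho X^*}\le e^{8\rho b+\rho}$. Markov's inequality bounds the required probability by $e^{8\rho b+\rho-b/4}\le2e^{-b/5}$. ∎

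### A.2 Few Tuples Avoid the Packing

Put $q=\lceil1/\lambda\rceil$, so that $1\le q\lambda\le2$ and $k\le qb\le2k$. For words $v,v'$ define
$$\Psi(v,v')=\sum_{I,I'}m^{-|I\cup I'|}\cdot\mathbf 1[v\text{ and }v'\text{ agree in all groups of }I\cap I'],$$
where $(I,I')$ ranges over ordered pairs of *intersecting* $r$-subsets of $[\alpha]$.

A $q$-tuple of words is **scattered** if no two of its entries conflict and the sum of $\Psi$ over ordered pairs of distinct entries is at most 1. It **escapes** $P$ if at most $k/g$ words of $P$ conflict with some entry. Call the first $k_1=\lfloor k/(12g)\rfloor$ clusters **early**.

**Claim 4:** With probability at least $1/5$, $P$ has all of the following properties.

(i) At least $k_1/4$ early clusters receive words.

(ii) The sum of $\Psi$ over ordered pairs of distinct words of $P$ is at most $40r^2b^2/\alpha$.

(iii) At most $e^{-k/g}m^{\alpha q}$ scattered tuples escape $P$.

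**Proof of Claim 4:** By Claim 2, each step picks a word with probability $1/2+o(1)$. Markov's inequality, applied to the number of early blanks, gives (i) with probability at least $1/3-o(1)$.

At most $B^2r^2/\alpha$ pairs $(I,I')$ intersect. By (3), a new word agrees with a given earlier word on $I\cap I'$ with probability at most $2m^{-|I\cap I'|}$. The sum in (ii) thus has mean at most $2r^2b^2/\alpha$. So (ii) fails with probability at most $1/20$.

For (iii), fix a scattered tuple and let $S$ be its set of $qB\ge m^r$ cells. Consider a clean step at whose start at least half of $S$ is alive. Let $H$ count the cells of $S$ in the picked word, with $H=0$ for a blank. Given the history,
$$\mathbb E\,H\ge\tfrac12\Big(\sum_{c\in S}W(c)-B\Lambda\Big)\ge\tfrac12\big(\tfrac12-\Gamma-B\Lambda\big)\ge\tfrac18.$$
By (3), $\mathbb E\,H^2\le2\sum m^{-|c\cup c'|}$, summed over $c,c'\in S$ whose union is a pattern. We split this sum into three parts.

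- Cells on disjoint sets of groups contribute at most $(q\lambda)^2\le4$.
- Other pairs within one word contribute at most $q\lambda(1+B/m)\le4$.
- The remaining pairs contribute at most 1, since the tuple is scattered.

Thus $\mathbb E\,H^2\le18$, and $\Pr[H\ge1]\ge(\mathbb E\,H)^2/\mathbb E\,H^2\ge1/1152$.

Let $\chi_t$ indicate that step $t$ picks a word containing a cell of $S$, and let $\theta_t$ be its mean given the history. The product $\prod_t2^{-\chi_t}/(1-\theta_t/2)$ has mean 1.

Consider the event that at least $k/2$ steps are clean, at least half of $S$ survives to the end, and the tuple escapes. On this event the product is at least $2^{-k/g}e^{k/4608}\ge e^{1.4k/g}$. So the event has probability at most $e^{-1.4k/g}$. With probability $1-o(1)$, it occurs for at most $\frac12e^{-k/g}m^{\alpha q}$ scattered tuples.

If less than half of $S$ survives, at least $q/3$ entries of the tuple are spoiled. By Claim 3, with probability at least $19/20$, the fraction of words that are spoiled is at most $40e^{-b/5}$. The fraction of tuples with at least $q/3$ spoiled entries is then at most
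$$2^q(40e^{-b/5})^{q/3}\le e^{-qb/20}\le\tfrac12e^{-k/g}.$$
So (iii) fails with probability at most $1/20+o(1)$. The claim follows because $1/3-1/10>1/5$. ∎

### A.3 Every Class Is Improbable

Let $\mathcal P$ consist of the outcomes satisfying Claim 4, and mark the early clusters that receive words. Put $z=\lfloor k_1/(8gq)\rfloor=\Theta(b)$. Apply Lemma 3.2 with $a=qz$, which is allowed since $2ga\le k_1/4$.

Fix a class, its set $J$, and one member $P$. Let $P'$ be any member. By Lemma 3.2(b), the words of $P'$ on $J$ conflict with no word of $P$ outside $J$. Since $|J|\le k/g$, every $q$-tuple of these words escapes $P$.

Take $a$ marked clusters of $P'$ in $J$ and split them at random into $z$ blocks of size $q$. Two clusters fall in the same block with probability at most $1/z$. By (ii), some split has a total within-block $\Psi$-sum of at most
$$\frac{40r^2b^2}{\alpha z}\le\frac z2.$$
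Here we use $z=\Theta(b)$ and $\alpha\ge\alpha_0$. At least $z'=\lceil z/2\rceil$ blocks are therefore scattered.

So every member of the class has $z'$ disjoint blocks of early clusters, each carrying one of the tuples counted in (iii) for the fixed packing $P$. There are at most $(z+1)^k$ choices of blocks.

Given any history, an early step picks a prescribed word with probability at most $m^{-\alpha}\pi_{k_1}^{-B}\le m^{-\alpha}e^{b/(4g)}$. Since $qb\le2k$, the class has probability at most
$$(z+1)^k\Big(e^{-k/g}m^{\alpha q}\cdot m^{-\alpha q}e^{k/(2g)}\Big)^{z'}\le\exp\Big(k\ln(z+1)-\frac{kz}{4g}\Big)=2^{-\Omega(kb)}.$$
The last step holds because $z$ is large. Inequality (1) now proves Theorem 5.2. ∎

## B A Lower Bound for Long Descriptors

We prove Theorem 5.3. The next lemma is a bipartite form of the construction in [1, Section 2.2]. Call a pair $(x,y)\in[8]^\ell\times[8]^\ell$ **open** if $x$ and $y$ agree in fewer than $\ell/4$ coordinates, and **closed** otherwise.

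**Lemma B.1** *Each $x$ forms a closed pair with at most a $7/\ell$ fraction of all $y$, and symmetrically. The open pairs split into matchings of a common size $M\ge2^{\ell/6}$, such that $(x,y')$ is closed whenever $(x,y)$ and $(x',y')$ are distinct pairs of one matching.*

**Proof:** The number of agreements has mean $\ell/8$ and variance $7\ell/64$. Chebyshev's inequality gives the first assertion.

Take a maximal linear code in $\mathbb F_2^\ell$ whose nonzero words have weight at least $\ell/4$. Every vector is at distance less than $\ell/4$ from it. Such a ball has at most $2^{5\ell/6}$ points, so the code has $M\ge2^{\ell/6}$ words.

Let a codeword act on $(x,y)$ by swapping $x_i$ and $y_i$ on its support. This preserves openness. If a nonzero codeword sends an open pair $(x,y)$ to $(x',y')$, then $x$ and $y'$ agree on its support, so $(x,y')$ is closed. In particular, $x'\ne x$ and $y'\ne y$. The orbits are the required matchings. ∎

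**Construction.** Let $\Delta=8^\ell$ be the largest power of 8 not exceeding $\min\{\alpha-\beta,k\}/4$. Then $\ell=\Omega(\log k)$. Let $n_0\ge4$ be the largest even integer not exceeding $k/\Delta$.

Take a simple cubic graph on $n_0$ vertices with second eigenvalue at most $3-c_0$, for an absolute constant $c_0>0$. Such graphs exist by [6] for large $n_0$, and any connected cubic graph serves for bounded $n_0$. Orient its edges arbitrarily.

Replace each vertex by a group of $\Delta$ **active** clusters indexed by $[8]^\ell$. There are $k'=n_0\Delta\ge k/2$ active clusters. Apply Lemma B.1 between adjacent groups, and assign tags as follows.

(a) All active clusters receive the same $\beta-1$ tags.

(b) Each pair of clusters within a group, and each closed pair between adjacent groups, receives one new common tag.

(c) Each matching has its own **pool** of $M$ new tags. For each of its open pairs, a cluster must choose one tag from the pool of that pair's matching.

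(d) Items (b) and (c) give a cluster fewer than $4\Delta$ tags. Private tags bring every cluster, active or not, to exactly $\alpha$ tags.

Call the resulting descriptors **allowed**. At most $k\alpha$ tags are used.

**Claim 5:** Allowed descriptors form a packing exactly when each pool is assigned bijectively to the pairs of its matching, with both ends of a pair choosing the assigned tag.

**Proof of Claim 5:** Under such an assignment, two clusters share at most one tag beyond those in (a).

Conversely, consider a packing and one matching. Its $M$ left ends lie in one group, so any two already share $\beta$ tags. They must choose distinct tags, and hence they exhaust the pool. A right end therefore shares its chosen tag with some left end. It forms a closed pair with every left end except its partner, and closed pairs already share $\beta$ tags. So it chooses its partner's tag. ∎

The open pairs form a $d$-regular graph $G$ on the active clusters, with $d=\Theta(\Delta)$. If the closed pairs were added, the graph would have spectral gap $\Omega(\Delta)$, since its nonzero eigenvalues would be $\Delta$ times those of the cubic graph. Each cluster lies in at most $21\Delta/\ell$ closed pairs. Hence, for an absolute constant $h>0$ and large $k$,
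$$\text{at least }hd|J|\text{ edges of }G\text{ leave any set }J\text{ of at most }k'/2\text{ active clusters.} \tag{4}$$

Choose the bijections independently and uniformly. Since $M(M-1)\cdots(M-i+1)\ge(M/e)^i$ for $i\le M$,
$$\text{any }i\text{ edges receive prescribed tags with probability at most }(e/M)^i. \tag{5}$$

Apply Lemma 3.2 with the active clusters marked, $g=4$ and $a=\lfloor k'/8\rfloor$. The set $J$ of a class contains between $a$ and $k'/2$ active clusters. By Lemma 3.2(b) and Claim 5, all members of the class put the same tags on the edges leaving $J$. By (4) and (5), the class has probability at most
$$(e/M)^{hda}=2^{-\Omega(k\min\{\alpha,k\}\log k)}.$$
Inequality (1) proves Theorem 5.3. ∎

## C A Lower Bound for Testing Feasibility

We prove Theorem 6.1 using the construction of Supplement B. Set the bits of descriptors that are not allowed to 0, and those of the inactive clusters' private descriptors to 1. There remain $n=k'M^d$ variables. Every assignment to them arises from actual clusters, as noted in Section 3. We identify an assignment with its set of true variables.

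**Two Distributions.** The random packing $P$ of Supplement B is a positive input. A set of $j\le k'/2$ active clusters touches at least $(1+h)dj/2$ edges by (4). By (5), any $j\le k'/2$ given variables all lie in $P$ with probability at most $\sigma^j$, where $\sigma=(e/M)^{(1+h)d/2}$.

Let $R$ contain each variable independently with probability $p=\frac12M^{-d/2}$. By Claim 5 there are at most $M^{k'd/2}$ packings of allowed descriptors. So $R$ is a positive input with probability at most $2^{-k'}\le1/2$.

We use Rossman's sunflower lemma [16] in the following form. *There is an absolute constant $C$ such that, for $\gamma,j\ge1$, every family of at least $(Cj\gamma/p)^j$ sets of size $j$ has a member with a proper subset $Y$ for which $R\cup Y$ contains a member with probability at least $1-e^{-\gamma}$.*

Put $w=\lfloor k'/4\rfloor$, $\gamma=3w\ln(n+1)$ and $Q=2Cw\gamma/p$. Since $w\gamma$ is polynomial in $k$, while $d$ and $M$ are $k^{\Omega(1)}$, for large $k$ we have
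$$Q\sigma\le M^{-hd/4}\le1/3.$$

**Approximating the Circuit.** We associate with each node a monotone DNF whose terms have size at most $w$, with fewer than $Q^j$ terms of each size $j\ge1$. An input represents itself. At a gate, form the AND or OR of the two incoming DNFs, and then do the following.

(a) While some set $Y$ with $|Y|\le2w$ contains no term, but $R\cup Y$ satisfies the current DNF with probability at least $1-e^{-\gamma}$, add $Y$ as a term.

(b) Keep only the minimal terms of size at most $w$.

Each addition in (a) newly accepts $R$ with probability at most $e^{-\gamma}$. There are at most $(n+1)^{2w}$ additions, so step (a) newly accepts $R$ with probability at most $(n+1)^{-w}$.

After (a), the sunflower lemma leaves fewer than $Q^j$ minimal terms of each size $j$ with $1\le j\le2w$. So step (b) newly rejects $P$ with probability at most $\sum_{w<j\le2w}(Q\sigma)^j\le(Q\sigma)^w$.

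If the output DNF has the empty term, it accepts $R$ while the circuit rejects it with probability at least $1/2$. The circuit then has at least $(n+1)^w/2$ gates.

Otherwise, the output DNF accepts $P$ with probability at most $\sum_{j\ge1}(Q\sigma)^j\le1/2$, while the circuit always accepts it. The circuit then has at least $(Q\sigma)^{-w}/2$ gates.

Both bounds are $M^{\Omega(kd)}=k^{\Omega(k\alpha)}$, which proves Theorem 6.1. ∎
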